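# Unbiased Embeddings for Score Matching on Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

For data on a closed submanifold $M\subset\mathbb R^D$, the Rao-Blackwellized target of ambient denoising score matching (DSM) differs from the intrinsic heat-kernel score at order $\sigma^2$. Rawal (2026) computed this bias and found that it cancels on the round $S^2$. We prove a structure theorem for all submanifolds on which it cancels, in every dimension and codimension: each is the product of a standardly embedded Hermitian symmetric space and a 2-connected manifold. This also settles the borderline case of a vanishing theorem of Howard and Wei. If a Riemannian manifold is not such a product, its bias is bounded away from zero over all isometric embeddings. A noncontractible loop of length $\ell$ forces a bias coefficient of at least $2\pi^2/\ell^2$. The constant is sharp, and rotation matrices are the only embedding of $SO(3)$ that attains it. Conversely, every closed Riemannian manifold has an isometric embedding whose bias is a constant multiple of the score, and all nearly round spheres of dimension at least three have unbiased embeddings.

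## 1. Introduction

Running a Euclidean score model on manifold-valued data requires a choice of coordinates. An angle can be stored as its sine and cosine, a subspace as a projection matrix, and a rotation as two or three columns of its matrix. Each choice is an embedding $M\subset\mathbb R^D$. Gaussian noise is added in $\mathbb R^D$, so the embedding affects what the model learns. Intrinsic methods corrupt the data by Brownian motion on $M$ and depend only on the metric.

Rawal (2026) quantified the difference. After tangential projection and conditioning on the nearest point of $M$, the ambient target has an extrinsic bias of order $\sigma^2$. On the unit sphere $S^d$ its coefficient is $1-d/2$, and the cancellation at $d=2$ is described there as a coincidence. This raises a question: *For which manifolds, and in which coordinates, does ambient DSM agree with intrinsic DSM at this order?*

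Call such an embedding *unbiased*. The condition is a second-order system with $d(d+1)/2$ equations and arbitrarily many unknown functions, so one might expect solutions to be plentiful. We show that topology imposes strong restrictions. A nontrivial $\pi_1$ excludes all solutions. A nontrivial $\pi_2$ forces a factor with a complex structure, a symmetric metric and a unique embedding. All the remaining freedom lies in the 2-connected case, $\pi_1=\pi_2=0$.

We prove the following.

1. Every unbiased submanifold splits into a standardly embedded Hermitian symmetric space and a 2-connected factor (Theorem 4.1). The cancellation on $S^2=\mathbb{CP}^1$ is shared by all complex projective spaces and complex Grassmannians. The obstruction persists as the ambient dimension tends to infinity (Theorem 4.3).

2. For manifolds that are not simply connected, we give a sharp lower bound on the bias and a rigidity theorem for equality (Theorem 5.1). This identifies the unique optimal embedding of $SO(3)$.

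3. Every tensor strictly larger than an attainable bias is attainable with the same metric (Theorem 5.3). This yields open sets of metrics with unbiased embeddings and an exact criterion for irreducible symmetric spaces. We also give an explicit unbiased embedding of every round $S^d$, $d\ge2$.

## 2. Relation to Prior Work

**Ambient and intrinsic score matching.** DSM goes back to Vincent (2011), and its intrinsic version was developed by De Bortoli et al. (2022) and Huang et al. (2022). Curvature terms in the ambient score are studied by Li and Yao (2026) and Zhang et al. (2026). We start from the expansion of Rawal (2026), recalled in (1). Those expansions concern a given embedding, whereas our results range over all embeddings.

**Unstable harmonic maps.** Twice the bias tensor $B$ defined below is an operator known from the averaging method of Lawson and Simons (1973). Howard and Wei (1986) showed that $B<0$ excludes nonconstant stable harmonic maps into $M$ and forces $\pi_1=\pi_2=0$; see also Ohnita (1986). Such manifolds are called superstrongly unstable. Elworthy and Rosenberg (1996) obtained related vanishing theorems from stochastic flows. Score matching leads to the borderline $B=0$, where $\pi_2$ need not vanish.

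**Rigidity.** The closest borderline result we know is four-dimensional. Vlachos (2025) classifies four-dimensional submanifolds with $\operatorname{tr}B\le0$, and obtains $\mathbb{CP}^2$ and $S^2\times S^2$ as equality cases. Ferus (1980) characterized the standard embeddings among Kähler submanifolds. Chow and Wan (2026) prove a rigidity theorem for normal curvature, assuming an almost Hermitian structure with harmonic fundamental form. Theorem 4.1 holds in all dimensions and constructs the complex structure. Our propagation lemma is a version, on spaces of maps, of the maximum principles of Bony (1969) and Stroock and Varadhan (1972). The idea of using such a principle to obtain holonomy invariance comes from Brendle and Schoen (2008).

**Prescribing extrinsic curvature.** Gromov (1986, §3.1.5) constructs isometric immersions with prescribed extrinsic curvature. Theorem 5.3 is a result of that kind, and we prove it directly by the method of Nash (1956).

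## 3. Setup

Manifolds are smooth, closed and connected, and $d=\dim M$. We identify symmetric 2-tensors with endomorphisms. We write $\mathrm{II}$ for the second fundamental form, $W_\nu$ for the Weingarten operator, $H=\operatorname{tr}\mathrm{II}$, and $\mathcal S=\sum_\alpha W_{n_\alpha}^2$ for an orthonormal normal frame $(n_\alpha)$. Two submanifolds are *congruent* if they differ by a Euclidean isometry after zero coordinates are appended. Appendix A collects the geometric facts we use.

Let $q$ be a smooth positive probability density on $M$, let $Z\sim q$, and let $X=Z+\sigma\xi$ with independent $\xi\sim\mathcal N(0,I_D)$. The ambient and intrinsic targets are
$$
r_\sigma(z)=\mathbb E\Big[P_T(z)\frac{Z-X}{\sigma^2}\ \Big|\ \pi(X)=z\Big],
\qquad
s_\sigma=\nabla\log\big(e^{\sigma^2\Delta/2}q\big).
$$
Here $P_T$ is the tangential projection, and $\pi$ is the nearest-point projection on a fixed tubular neighborhood. Rawal (2026, Theorem 5.2) shows that, uniformly on $M$,
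$$
r_\sigma=\nabla\log q+\sigma^2\Big[\tfrac12\nabla\frac{\Delta q}{q}+B\,\nabla\log q+\tfrac12\mathcal C_M\Big]+O(\sigma^4),\tag{1}
$$
where $\mathcal C_M=\nabla|\mathrm{II}|^2-\frac12\nabla|H|^2+U$, $\ U=\sum_iW_{\nabla^\perp_{e_i}H}e_i$, and
$$
B=\tfrac12W_H-\operatorname{Ric}=\mathcal S-\tfrac12W_H=\tfrac12(\mathcal S-\operatorname{Ric}).\tag{2}
$$
We call $B$ the *bias tensor*.

**Definition 3.1 (Unbiased embedding).** An embedding is *unbiased* if $r_\sigma-s_\sigma=o(\sigma^2)$ for every $q$.

**Proposition 3.2 (Divergence form).** *We have*
$$
r_\sigma-s_\sigma=\sigma^2q^{-1}\operatorname{div}(qB)+O(\sigma^4).
$$
*An embedding is unbiased if and only if $B\equiv0$.*

*Proof.* The Codazzi equation gives $\operatorname{div}\mathcal S=U+\frac12\nabla|\mathrm{II}|^2$ and $\operatorname{div}W_H=U+\frac12\nabla|H|^2$. Hence $\operatorname{div}B=\frac12\mathcal C_M$. Subtract $s_\sigma=\nabla\log q+\frac{\sigma^2}2\nabla(\Delta q/q)+O(\sigma^4)$ from (1). The last claim holds because $\nabla\log q$ can take any value at a given point. ∎

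For an isometric immersion $F$ of $(M,g)$ we have $\mathcal S=\sum_\alpha(\nabla^2F^\alpha)^2$. Thus isometric immersions can be mixed: for $0\le\theta\le1$,
$$
F=\big(\sqrt{1-\theta}\,F_0,\ \sqrt\theta\,F_1\big)\quad\text{is isometric, and}\quad B_F=(1-\theta)B_{F_0}+\theta B_{F_1}.\tag{3}
$$
Finally, put
$$
B_{\max}(F)=\max_{|v|=1}B_F(v,v),\qquad \beta(M,g)=\inf_F B_{\max}(F).
$$
The infimum runs over isometric embeddings into Euclidean spaces of all dimensions.

## 4. Structure of Unbiased Embeddings

### 4.1 The Splitting Theorem

An irreducible Hermitian symmetric space of compact type has a *standard embedding* as an adjoint orbit in the Lie algebra of its isometry group. For a complex Grassmannian this is the embedding by Hermitian projection matrices. For a product we take the product embedding, with any scale on each factor.

**Theorem 4.1 (Splitting).** *A submanifold $M\subset\mathbb R^D$ is unbiased if and only if it is congruent to a product*
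$$
M_{\mathrm{Herm}}\times M_0\subset\mathbb R^{D_1}\times\mathbb R^{D_0},
$$
*where $M_{\mathrm{Herm}}$ is a standardly embedded Hermitian symmetric space of compact type and $M_0$ is unbiased and 2-connected. Either factor may be a point. The same equivalence holds with "unbiased" replaced in both places by "$B\le0$".*

The proof, in Appendix D, starts from an energy-minimizing 2-sphere. We move it by the stochastic flow obtained by projecting one ambient Brownian motion onto all tangent spaces of $M$. When $B\le0$ its energy cannot increase on average. It cannot decrease either, so the sphere remains a minimizer. It follows that the tangent vectors of minimizers form a set invariant under parallel transport and under all the maps $e^{W_\nu}$. An algebraic argument in the resulting Lie algebra produces a parallel complex structure on a factor of $M$.

**Corollary 4.2 (Low dimensions).** *The round $S^2$ is the only unbiased surface, in any codimension. Up to homeomorphism, the unbiased submanifolds with $1\le d\le5$ are exactly*
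$$
S^2,\quad S^3,\quad S^4,\quad S^2\times S^2,\quad\mathbb{CP}^2,\quad S^5,\quad S^2\times S^3.
$$

*Proof.* The possible Hermitian factors are $S^2$, $S^2\times S^2$ and $\mathbb{CP}^2$. By Poincaré duality, a 2-connected factor of dimension between 1 and 5 is a homotopy sphere of dimension 3, 4 or 5. It is homeomorphic to a sphere by the solution of the Poincaré conjecture in those dimensions. For existence, use (4) below and take products. ∎

### 4.2 A Gap Independent of the Ambient Dimension

Theorem 4.1 alone would allow the bias to tend to zero as more coordinates are added. The next result excludes this.

**Theorem 4.3 (Gap).** *If $(M,g)$ is not isometric to the product of a Hermitian symmetric space of compact type and a 2-connected manifold, where either may be a point, then $\beta(M,g)>0$.*

The proof is in Appendix E. The theorem applies to every non-round metric on $S^2$. It also applies to every metric on a manifold whose $\pi_2$ has torsion, such as the Grassmannian of oriented $p$-planes in $\mathbb R^n$ for $3\le p\le n-3$.

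## 5. The Least Attainable Bias

### 5.1 Non-Simply-Connected Case

The *systole* $\ell$ is the length of the shortest noncontractible loop.

**Theorem 5.1 (Sharp lower bound).** *If $M\subset\mathbb R^D$ is not simply connected, then*
$$
B_{\max}\ge\frac{2\pi^2}{\ell^2}.
$$
*If equality holds, then $M$ is congruent to a product $M'\times M''$, where $M'$ has systole $\ell$, parallel second fundamental form, and $B=(2\pi^2/\ell^2)\operatorname{Id}$.*

By Ferus (1980), such an $M'$ is a standardly embedded symmetric $R$-space. The inequality is a short consequence of Lawson–Simons averaging and Wirtinger's inequality; the equality case is the substantial part. By (2), the following embeddings attain the bound. In each of them the three operators are scalar.

| Embedding | $W_H$ | $\operatorname{Ric}$ | $B$ | $\ell$ |
|---|---|---|---|---|
| Product of unit circles | $1$ | $0$ | $1/2$ | $2\pi$ |
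| $\mathbb{RP}^d$ as $\{zz^\top/\sqrt2: z\in S^d\}$ | $2(d+1)$ | $d-1$ | $2$ | $\pi$ |
| $SO(n)\subset\mathbb R^{n\times n}$ | $(n-1)/2$ | $(n-2)/4$ | $1/4$ | $2\sqrt2\,\pi$ |

**Corollary 5.2 (Rotations).** *Among all embeddings of the smooth manifold $SO(3)$, with any induced metric, the scale-invariant bias $\ell^2B_{\max}$ is minimized by rotation matrices. The image of any minimizer is congruent to a multiple of $SO(3)\subset\mathbb R^{3\times3}$.*

Both statements are proved in Appendix C.

### 5.2 General Case

**Theorem 5.3 (Prescribing the bias).** *Let $F$ be an isometric embedding of $(M,g)$. Every smooth symmetric tensor $B'$ with $B'-B_F$ positive definite is the bias tensor of an isometric embedding of $(M,g)$. Moreover:*

1. *For each $c>\beta(M,g)$ there is an isometric embedding with $r_\sigma=(1+c\sigma^2)s_\sigma+O(\sigma^4)$ for every $q$.*
2. *If $\beta(M,g)<0$, then every metric in a $C^\infty$ neighborhood of $g$ has an unbiased isometric embedding.*

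The proof is in Appendix F.

### 5.3 Hyperspheres and Symmetric Spaces

On $S^d$ the inclusion has $B=(1-d/2)\operatorname{Id}$, and the isometric immersion $z\mapsto zz^\top/\sqrt2$ has $B=2\operatorname{Id}$. Taking $\theta=(d-2)/(d+2)$ in (3) shows that
$$
z\longmapsto\Big(\frac{2}{\sqrt{d+2}}\,z,\ \sqrt{\frac{d-2}{2(d+2)}}\;zz^\top\Big)\tag{4}
$$
is an unbiased isometric embedding for every $d\ge2$.

**Corollary 5.4 (Symmetric spaces).** *Let $(M,g)$ be a compact irreducible symmetric space with $\operatorname{Ric}=\rho g$ and first positive Laplace eigenvalue $\lambda_1$. Then $\beta=\lambda_1/2-\rho$. An unbiased isometric embedding exists if and only if $\lambda_1\le2\rho$.*

The equivalence of $\beta<0$ and $\lambda_1<2\rho$ is due to Howard and Wei (1986) and Ohnita (1986).

*Proof.* Integrate $\operatorname{tr}B=\frac12|\Delta F|^2-d\rho$ and use $\int|\Delta F|^2\ge\lambda_1\int|dF|^2$. This gives $\beta\ge\lambda_1/2-\rho$. The first eigenspace provides an equivariant isometric immersion with $H=-\lambda_1F$ (Takahashi, 1966), so its bias tensor is $(\lambda_1/2-\rho)\operatorname{Id}$. Mixing in an embedding with small weight gives the reverse inequality.

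If $\lambda_1<2\rho$, apply Theorem 5.3. If $\lambda_1=2\rho$, the equivariant immersion covers an embedded orbit with $B=0$. That orbit is simply connected by Theorem 5.1, so the covering is injective. ∎

## 6. Discussion

**Why $S^2$ is unbiased.** The cancellation on $S^2$ comes from its complex structure: the standard embedding satisfies $\mathrm{II}(Jv,Jw)=\mathrm{II}(v,w)$. Theorem 4.1 shows that this mechanism accounts for all of $\pi_2$ in every unbiased submanifold. Higher spheres are unbiased for a different reason. Their usual bias is negative and can be raised to zero, even after the metric is perturbed.

**Choosing coordinates.** For directional data with $d\ge3$, the quadratic features in (4) remove the $\sigma^2$ extrinsic bias without changing the target's definition. For torsion angles and rotations no choice of features can do so, and the usual coordinates already minimize $\ell^2B_{\max}$. On any manifold, suitable coordinates reduce the required correction to division by $1+c\sigma^2$.

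**Limitations and open directions.** We study the population target at order $\sigma^2$. The gap in Theorem 4.3 is obtained by compactness and is not explicit, and we do not bound the ambient dimension in Theorem 5.3. We also do not give an intrinsic description of the 2-connected manifolds with unbiased embeddings. The condition $\beta<0$ is sufficient and $\beta\le0$ is necessary. The case $\beta=0$ remains open for general 2-connected manifolds.

## Appendix A. Background from Riemannian Geometry

Except for Lemma A.1, everything in Appendices A and B also applies to immersions.

**Submanifold identities.** All tensors, including the inner product, are extended complex-multilinearly. By the Codazzi equation, $\nabla\mathrm{II}$ is symmetric in its three arguments. The Gauss equation reads
$$
R(u,v)w=W_{\mathrm{II}(v,w)}u-W_{\mathrm{II}(u,w)}v.\tag{5}
$$
For real $u,v\in T_xM$, the endomorphism $R(u,v)$ belongs to the holonomy algebra $\mathfrak h_x$.

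For a real or complex tangent vector $v$, define $A_vw=W_{\mathrm{II}(v,w)}\bar v$. Since $\langle A_vw,\bar w\rangle=|\mathrm{II}(v,w)|^2$, the operator $A_v$ is Hermitian and nonnegative, and $\ker A_v=\ker\mathrm{II}(v,\cdot)$. For real $v$, put
$$
Q_v=2A_v-W_{\mathrm{II}(v,v)}.
$$
This operator is symmetric, and $\sum_iQ_{e_i}=2B$ for an orthonormal basis $(e_i)$.

**Gradient fields.** For $a\in\mathbb R^D$, let $V_a=P_Ta$, and let $W_a$ be the Weingarten operator of the normal part $a^\perp$. Then $\nabla_vV_a=W_av$ and $\nabla^\perp_va^\perp=-\mathrm{II}(v,V_a)$. Differentiating again and using (5) gives
$$
\big\langle\nabla^2_{v,v}V_a+R(V_a,v)v,\ w\big\rangle=\langle\nabla\mathrm{II}(v,v,w),a\rangle-\langle Q_vV_a,w\rangle.\tag{6}
$$

**Lemma A.1 (Extrinsic splitting).** *If $\mathcal D$ is a parallel distribution on $M\subset\mathbb R^D$ with $\mathrm{II}(\mathcal D,\mathcal D^\perp)=0$, then $M$ is congruent to a product $M'\times M''$ with $TM'=\mathcal D$.*

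*Proof.* The universal cover splits by de Rham's theorem. By the lemma of Moore (1971), an isometric immersion of a product whose mixed second fundamental form vanishes is a product of immersions into orthogonal subspaces. Hence $M$ is the product of their images. Each image is a smooth retract of $M$, and so is an embedded submanifold. ∎

**Lemma A.2 (Uniqueness).** *Two isometric immersions of $(M,g)$ with $\nabla\mathrm{II}=0$ and the same tensor $\langle\mathrm{II},\mathrm{II}\rangle$ are congruent.*

*Proof.* After a congruence, $F$, $dF$ and $\mathrm{II}$ agree at one point. Along a curve $c$ with parallel frame $(e_i)$,
$$
(dF\,e_i)'=\mathrm{II}(c',e_i),\qquad \mathrm{II}(e_i,e_j)'=-dF\big(W_{\mathrm{II}(e_i,e_j)}c'\big).
$$
The coefficients of this linear system depend only on $\langle\mathrm{II},\mathrm{II}\rangle$. The two differentials therefore agree everywhere. ∎

**Hermitian symmetric spaces.** A compact simply connected Kähler manifold with $\nabla R=0$ is a Hermitian symmetric space of compact type. Up to scale, each irreducible factor is the adjoint orbit of an element $\eta$ with $(\operatorname{ad}\eta)^3=-\operatorname{ad}\eta$, and $J=\operatorname{ad}\eta$ at the point $\eta$ (Helgason, 1978, Ch. VIII). The ambient isometry $\exp(\frac\pi2\operatorname{ad}\eta)$ preserves the orbit, acts as $J$ on the tangent space at $\eta$, and fixes the normal space pointwise. Thus the standard embedding satisfies $\mathrm{II}(Jv,Jw)=\mathrm{II}(v,w)$. Equivalently, $\mathrm{II}(L,L)=0$ for $L=T^{1,0}M$.

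The converse is due to Ferus (1980). We include the short proof.

**Lemma A.3.** *Let $M$ be simply connected and Kähler, and isometrically immersed with $\mathrm{II}(L,L)=0$. Then $M$ is Hermitian symmetric of compact type, the immersion is congruent to the standard embedding, and $B=0$.*

*Proof.* Since $L$ is parallel, $\nabla\mathrm{II}$ vanishes when two of its arguments lie in $L$, or two lie in $\bar L$. Hence $\nabla\mathrm{II}=0$, and $\nabla R=0$ by (5). For $u,v,w,z\in L$, equation (5) gives
$$
\langle\mathrm{II}(u,\bar v),\mathrm{II}(w,\bar z)\rangle=\langle R(u,\bar z)w,\bar v\rangle.
$$
So $\langle\mathrm{II},\mathrm{II}\rangle$ is the same as for the standard embedding, and Lemma A.2 applies.

For real $v$, put $\zeta=v-iJv\in L$. For $w\in L$,
$$
(Q_v+Q_{Jv})w=\big(A_\zeta+A_{\bar\zeta}-W_{\mathrm{II}(\zeta,\bar\zeta)}\big)w=R(\zeta,w)\bar\zeta=0,
$$
because a Kähler curvature tensor vanishes on $L\times L$. Thus the real operator $Q_v+Q_{Jv}$ is zero. Summing over a unitary basis gives $B=0$. ∎

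## Appendix B. Propagation of Minimizers

### B.1 The Generator

A vector field on $M$ acts, by differentiation along its flow, on functions on $TM$ and on functionals of maps into $M$. Let $V_1,\dots,V_D$ be the fields $V_a$ for an orthonormal basis of $\mathbb R^D$, and put $\mathcal G=\frac12\sum_\alpha V_\alpha V_\alpha$. This operator does not depend on the basis.

For a symmetric tensor $h$,
$$
V_a[h(v,v)]=(\nabla_{V_a}h)(v,v)+2h(W_av,v).
$$
Apply $V_a$ again and evaluate at $x$. If $a$ is tangent at $x$, the result is $(\nabla^2_{a,a}h)(v,v)-2h(W_{\mathrm{II}(a,a)}v,v)$. If $a$ is normal at $x$, it is $2h(W_a^2v,v)+2h(W_av,W_av)$. Since $\operatorname{Ric}=W_H-\mathcal S$, summing gives $\mathcal G[h(v,v)]=(\mathcal Lh)(v,v)$, where
$$
\mathcal Lh=\tfrac12\Delta h-\tfrac12(\operatorname{Ric}h+h\operatorname{Ric})+\sum_\alpha W_{n_\alpha}hW_{n_\alpha}.\tag{7}
$$
Here $\Delta$ is the connection Laplacian. In particular, $\mathcal Lg=2B$.

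We use two classes $\mathcal M$ of maps, each with a functional $\Phi$ whose infimum we denote by $\Phi_*$.

*Spheres.* Here $\mathcal M$ is a free homotopy class of smooth maps $u:S^2\to M$, and $\Phi(u)=\int|du|^2$. Writing $u_i=du(e_i)$ for an orthonormal basis,
$$
\mathcal G\Phi=2\int_{S^2}\sum_iB(u_i,u_i).\tag{8}
$$

*Loops.* Here $\mathcal M$ is the set of smooth immersed noncontractible loops, and $\Phi$ is length. With $T$ the unit tangent, the chain rule gives
$$
V_a\Phi=\int\langle\mathrm{II}(T,T),a\rangle\,ds,\qquad
\mathcal G\Phi=\int\Big(B(T,T)-\tfrac12|\mathrm{II}(T,T)|^2\Big)ds.\tag{9}
$$

### B.2 A Maximum Principle

**Lemma B.1 (Propagation).** *In either setting, suppose there are a smooth vector field $Y$, a bounded map $b:\mathcal M\to\mathbb R^D$ continuous in the $C^1$ topology, and a constant $C$ such that*
$$
\big(\mathcal G\Phi+Y\Phi+V_{b(u)}\Phi\big)(u)\le C\big(\Phi(u)-\Phi_*\big)\quad\text{whenever }\Phi(u)\le\Phi_*+1.\tag{10}
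$$
*Then for every smooth $a:[0,1]\to\mathbb R^D$, the flow $\psi_t$ of $V_{a(t)}$ carries minimizers of $\Phi$ to minimizers.*

*Proof.* Let $u$ be a minimizer and let $\varepsilon>0$. With $w$ a Brownian motion in $\mathbb R^D$, the Stratonovich equation
$$
dx=\varepsilon\sum_\alpha V_\alpha(x)\circ dw^\alpha+\big(\varepsilon^2Y+V_{a(t)}\big)(x)\,dt
$$
generates a flow $\phi^\varepsilon_t$ of smooth diffeomorphisms of $M$ (Kunita, 1990, Ch. 4). Thus $u_t=\phi_t^\varepsilon\circ u$ stays in $\mathcal M$.

Apply Itô's formula to the integrand of $\Phi$ and integrate over the domain. The interchange of integrals is justified because $d\phi_t^\varepsilon$ has moments of all orders, uniformly on $[0,1]\times M$. We obtain
$$
d\Phi(u_t)=\varepsilon\sum_\alpha(V_\alpha\Phi)(u_t)\,d\tilde w^\alpha+\varepsilon^2\big(\mathcal G\Phi+Y\Phi+V_{b(u_t)}\Phi\big)(u_t)\,dt,
$$
where $d\tilde w=dw+(\varepsilon^{-1}a(t)-\varepsilon b(u_t))\,dt$. The added drift is bounded and adapted. By Girsanov's theorem, $\tilde w$ is a Brownian motion under an equivalent probability measure.

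Let $\tau$ be the first time at which $\Phi(u_t)=\Phi_*+1$. Since $|V_\alpha\Phi|\le C'\Phi$, the stopped stochastic integral is a martingale under the new measure. By (10), the nonnegative function $m(t)=\tilde{\mathbb E}[\Phi(u_{t\wedge\tau})-\Phi_*]$ satisfies $m(t)\le C\varepsilon^2\int_0^tm$. Gronwall's lemma gives $m=0$. Hence $\Phi(u_t)=\Phi_*$ for all $t\le1$, almost surely under either measure.

As $\varepsilon\to0$, $d\phi_t^\varepsilon(v)\to d\psi_t(v)$ in probability for each $v\in TM$, by continuous dependence on the coefficients of the induced equation on $TM$. Fatou's lemma gives
$$
\Phi(\psi_t\circ u)\le\liminf_{\varepsilon\to0}\mathbb E\,\Phi(\phi^\varepsilon_t\circ u)=\Phi_*.\qquad∎
$$

Two choices of $a$ will be used.

- **(P1)** Let $c$ be a smooth curve in $M$ and take $a(t)=c'(t)$. Then $c$ is a flow line, and $\nabla V_{a(t)}=0$ at $c(t)$. So $d\psi_t$ at $c(0)$ is parallel transport along $c$.
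- **(P2)** Let $a=\nu$ be constant and normal at $x$. Then $\psi_t$ fixes $x$, and its derivative there is $e^{tW_\nu}$.

## Appendix C. Proof of Theorem 5.1 and Corollary 5.2

Put $k=2\pi/\ell$. Let $\gamma$ be a shortest noncontractible loop, parametrized by arclength. It is a closed geodesic, so $\gamma''=\mathrm{II}(\gamma',\gamma')$ in $\mathbb R^D$.

**The inequality.** At a minimizer, $\mathcal G\Phi\ge0$. By (9) and Wirtinger's inequality for the mean-zero function $\gamma'$,
$$
\ell B_{\max}\ge\int B(\gamma',\gamma')\ge\tfrac12\int|\gamma''|^2\ge\tfrac12k^2\ell.
$$
This is the stated bound.

Assume from now on that $B_{\max}=k^2/2$. Then every shortest loop satisfies
$$
B\gamma'=\tfrac12k^2\gamma',\qquad\gamma'''=-k^2\gamma'.\tag{11}
$$

**Propagation.** Take $Y(x)=-k^2P_T(x)x$ and $b(u)=k^2\bar x$, where $\bar x$ is the centroid of the loop $u$ with respect to arclength. We have $\nabla_vY=-k^2(v+W_xv)$, so the left side of (10) equals
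$$
\int\Big(B(T,T)-k^2-\tfrac12|\mathrm{II}(T,T)|^2-k^2\langle\mathrm{II}(T,T),x-\bar x\rangle\Big)ds.
$$
Completing the square and applying Wirtinger's inequality bounds this by
$$
-\frac{k^2}2\Phi+\frac{k^4}2\int|x-\bar x|^2ds\le\frac{k^2}{2}\Phi\Big(\frac{\Phi^2}{\ell^2}-1\Big).
$$
Thus Lemma B.1 applies. Let $\mathcal Z$ be the set of unit tangent vectors of shortest noncontractible loops. By (P1), $\mathcal Z$ is invariant under parallel transport.

**The Jacobi equation.** The flow of each $V_a$ moves $\gamma$ through reparametrized geodesics. So the component of $V_a$ orthogonal to $\gamma'$ is a Jacobi field, and (6) vanishes for $v\in\mathcal Z$, $w\perp v$ and all $a$. Taking $a$ normal and then tangent gives $\nabla\mathrm{II}(v,v,w)=0$ and $Q_vw=0$. The normal and tangential parts of the second equation in (11) give $\nabla\mathrm{II}(v,v,v)=0$ and $A_vv=k^2v$. Using (5), we conclude that for $v\in\mathcal Z$,
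$$
\nabla\mathrm{II}(v,v,\cdot)=0,\qquad A_vv=k^2v,\qquad A_vw=R(w,v)v\quad(w\perp v).\tag{12}
$$

**The kernel of $\mathrm{II}(v,\cdot)$.** We claim that for $v\in\mathcal Z\cap T_xM$,
$$
\ker\mathrm{II}(v,\cdot)=(\mathbb Rv+\mathfrak h_xv)^\perp.\tag{13}
$$
By (12), the image of $A_v$ lies in $\mathbb Rv+\mathfrak h_xv$. This proves the inclusion $\supset$.

Conversely, let $\mathrm{II}(v,w)=0$. Then $w\perp v$, because $v$ is in the image of $A_v$. Extend $w$ in parallel along the geodesic $\gamma$ with $\gamma'(0)=v$. By (12), $\mathrm{II}(\gamma',w)$ is parallel, so it stays zero, and $R(w,\gamma')\gamma'=0$.

For $\Omega\in\mathfrak h_x$ we have $e^{t\Omega}v\in\mathcal Z$. All geodesics with these initial velocities return to $x$ at time $\ell$. The Jacobi field $y$ with $y(0)=0$ and $y'(0)=\Omega v$ therefore has $y(\ell)=0$. Since $\langle y,w\rangle''=0$, we get $\langle\Omega v,w\rangle=0$. This proves (13).

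**Conclusion.** The right side of (13) is compatible with parallel transport. We may therefore differentiate $\mathrm{II}(v,w)=0$ along any curve, and obtain $\nabla\mathrm{II}(v,w,\cdot)=0$ for $w\perp\mathbb Rv+\mathfrak h_xv$. Differentiating the first identity of (12) along $e^{t\Omega}v$ gives $\nabla\mathrm{II}(v,\Omega v,\cdot)=0$. Together with (12), these show that $\nabla\mathrm{II}(v,\cdot,\cdot)=0$.

Let $\mathcal D$ be the parallel distribution spanned by $\mathcal Z$. It contains $\mathfrak h_xv$, so (13) gives $\mathrm{II}(\mathcal D,\mathcal D^\perp)=0$. Lemma A.1 splits off a factor $M'$ with $\nabla\mathrm{II}=0$. It has $B=\frac12k^2\operatorname{Id}$ by (11). Its systole is $\ell$ because the shortest loops are tangent to $\mathcal D$. ∎

*Proof of Corollary 5.2.* Rotation matrices attain the bound. Suppose that an embedded copy $M$ of $SO(3)$ also attains it. A nontrivial product decomposition of a closed 3-manifold has a circle factor, which is impossible since $\pi_1(M)=\mathbb Z_2$. So $M=M'$ is locally symmetric. Its universal cover is compact and three-dimensional, so $M$ is a round $\mathbb{RP}^3$. After scaling, it is isometric to $SO(3)\subset\mathbb R^{3\times3}$.

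Its holonomy group is transitive on unit vectors, so every unit vector lies in $\mathcal Z$ and $|\mathrm{II}(v,v)|^2=k^2|v|^4$. The same holds for the matrix embedding. The difference of the two tensors $\langle\mathrm{II},\mathrm{II}\rangle$ is totally symmetric by (5) and vanishes on the diagonal. It is therefore zero, and Lemma A.2 applies. ∎

## Appendix D. Proof of Theorem 4.1

**Lemma D.1.** *Let $\mathfrak g$ be a complex Lie algebra of endomorphisms of a finite-dimensional space, and let $A\in\mathfrak g$ be diagonalizable. Then $N=\{w\in\ker A:\mathfrak gw\subset\ker A\}$ is $\mathfrak g$-invariant.*

*Proof.* Write $\mathfrak g=\bigoplus_\mu\mathfrak g_\mu$ as a sum of eigenspaces of $\operatorname{ad}A$. For $w\in\ker A$ and $\Omega\in\mathfrak g_\mu$, we have $A\Omega w=\mu\Omega w$. Hence
$$
N=\{w\in\ker A:\ \mathfrak g_\mu w=0\text{ for all }\mu\ne0\}.
$$
The subalgebra $\mathfrak g_0$ preserves $\ker A$ and normalizes each $\mathfrak g_\mu$, so it preserves $N$. The other summands annihilate $N$. ∎

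**Proposition D.2 (A parallel complex structure).** *Let $M$ be simply connected and immersed with $B\le0$, and suppose $\pi_2(M)\ne0$. Then there is a nonzero parallel subbundle $L\subset TM\otimes\mathbb C$ with*
$$
\langle L,L\rangle=0,\qquad\mathrm{II}(L,L)=0,\qquad W_\nu L\subset L\quad\text{for every normal }\nu.
$$

*Proof.* **Step 1: minimizing spheres.** By Sacks and Uhlenbeck (1981), some nontrivial free homotopy class $\mathcal M$ of maps $S^2\to M$ contains a smooth energy minimizer. By (8), Lemma B.1 applies with $Y=0$ and $b=0$.

Let $\mathcal Z_x\subset T_xM\otimes\mathbb C$ be the closure of the set of vectors $\zeta=u_1+iu_2$. Here $u$ ranges over the minimizers in $\mathcal M$, and $(e_1,e_2)$ over the orthonormal bases at points of $u^{-1}(x)$. By (P1), parallel transport maps $\mathcal Z_x$ onto $\mathcal Z_y$. In particular, every $\mathcal Z_x$ contains a nonzero vector. By (P2), $\mathcal Z_x$ is invariant under each $e^{tW_\nu}$.

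Let $G_x$ be the identity component of the stabilizer of $\mathcal Z_x$ in $GL(T_xM)$. This stabilizer is closed, so $G_x$ is a Lie group. It contains the holonomy group, which is connected because $M$ is simply connected. Let $\mathfrak g_x$ be the complexified Lie algebra of $G_x$. Then
$$
\mathfrak g_x\text{ contains all Weingarten operators and all curvature endomorphisms at }x.\tag{14}
$$

**Step 2: the Jacobi equation.** The flow of $V_a$ moves a minimizer $u$ through harmonic maps, so $V_a\circ u$ is a Jacobi field. Since $u$ is harmonic, this means
$$
\sum_{i=1}^2\big(\nabla^2_{u_i,u_i}V_a+R(V_a,u_i)u_i\big)=0.
$$
Taking $a$ tangent in (6) gives $Q_{u_1}+Q_{u_2}=0$. Equivalently, for all $\zeta\in\mathcal Z_x$,
$$
A_\zeta+A_{\bar\zeta}=W_{\mathrm{II}(\zeta,\bar\zeta)}.\tag{15}
$$
Apply (15) to $\zeta$ and pair with $\bar\zeta$. The result is $|\mathrm{II}(\zeta,\zeta)|^2+|\mathrm{II}(\zeta,\bar\zeta)|^2=|\mathrm{II}(\zeta,\bar\zeta)|^2$, so
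$$
\mathrm{II}(\zeta,\zeta)=0\qquad(\zeta\in\mathcal Z_x).\tag{16}
$$
The Gauss equation (5) gives $A_\zeta-A_{\bar\zeta}=R(\bar\zeta,\zeta)$. Adding (15) and using (14),
$$
A_\zeta=\tfrac12\big(W_{\mathrm{II}(\zeta,\bar\zeta)}+R(\bar\zeta,\zeta)\big)\in\mathfrak g_x.\tag{17}
$$

**Step 3: from the orbit to its span.** Fix a nonzero $\zeta\in\mathcal Z_x$, and let $L_x$ be the complex span of $G_x\zeta$. This is the smallest $\mathfrak g_x$-invariant subspace containing $\zeta$.

Differentiating (16) along the orbit gives $\mathrm{II}(\zeta,\mathfrak g_x\zeta)=0$. Thus both $\zeta$ and $\mathfrak g_x\zeta$ lie in $\ker A_\zeta$. The operator $A_\zeta$ is Hermitian, hence diagonalizable, and it belongs to $\mathfrak g_x$ by (17). Lemma D.1 gives $L_x\subset\ker A_\zeta$, that is, $\mathrm{II}(\zeta,L_x)=0$. The same argument applies to every vector in the orbit, so $\mathrm{II}(L_x,L_x)=0$.

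The subspace $L_x$ is holonomy invariant, so it extends to a parallel subbundle $L$. Parallel transport conjugates $G_x$ to $G_y$. Each $L_y$ is therefore the span of a $G_y$-orbit in $\mathcal Z_y$. It follows that $\mathrm{II}(L,L)=0$ and $W_\nu L\subset L$ everywhere.

**Step 4: isotropy.** At a point of $M$ farthest from the origin, some $W_\nu$ is positive definite. There $W_\nu L=L$, so
$$
\langle L,L\rangle=\langle W_\nu L,L\rangle=\langle\mathrm{II}(L,L),\nu\rangle=0.
$$
Since $L$ is parallel, $\langle L,L\rangle=0$ everywhere. ∎

*Proof of Theorem 4.1.* The bias tensor of a product is the direct sum of the bias tensors of the factors. The "if" direction therefore follows from Lemma A.3.

Conversely, suppose $B\le0$. By Theorem 5.1, $M$ is simply connected. If $\pi_2(M)=0$ we are done. Otherwise take $L$ from Proposition D.2. Isotropy implies $L\cap\bar L=0$, so $L\oplus\bar L$ is the complexification of a parallel distribution $\mathcal D$. All Weingarten operators preserve $\mathcal D$, so $\mathrm{II}(\mathcal D,\mathcal D^\perp)=0$. Lemma A.1 gives $M=M'\times M''$ with $TM'=\mathcal D$.

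Define $J=i$ on $L$ and $J=-i$ on $\bar L$. This complex structure on $M'$ is parallel, and it is orthogonal because $L$ is isotropic. By Lemma A.3, $M'$ is a standardly embedded Hermitian symmetric space. The factor $M''$ has smaller dimension and inherits the condition $B\le0$ or $B=0$. Induction finishes the proof. ∎

## Appendix E. Proof of Theorem 4.3

Suppose $\beta(M,g)\le0$. Then $M$ is simply connected by Theorem 5.1. Restricting an embedding to a de Rham factor does not increase $\mathcal S$ and does not change $\operatorname{Ric}$, so every factor has $\beta\le0$. It suffices to show that $M$ is Hermitian symmetric when it is irreducible and $\pi_2(M)\ne0$.

Choose isometric embeddings $F_n$ with $B_n\le\delta_n\operatorname{Id}$, where $\delta_n\downarrow0$. We will extract a smooth limit in a fixed Euclidean space. Constants below do not depend on $n$.

**Step 1: a uniform spectral gap.** Let $\mathcal L_n$ be the operator (7) for $F_n$. Since $\mathcal S_n\le\operatorname{Ric}+2\delta_n\operatorname{Id}$, this operator is $\frac12\Delta$ plus a uniformly bounded symmetric potential. It is self-adjoint, and Kato's inequality gives $\|e^{\mathcal L_n}\|_{L^2\to L^\infty}\le C$.

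The identity $|[W,h]|^2=2\operatorname{tr}(W^2h^2)-2\operatorname{tr}(WhWh)$ yields
$$
\langle\mathcal L_nh,h\rangle_{L^2}=\int\Big(-\tfrac12|\nabla h|^2-\tfrac12\sum_\alpha|[W_{n_\alpha},h]|^2+2\operatorname{tr}(B_nh^2)\Big)\le-\tfrac12\|\nabla h\|^2+2\delta_n\|h\|^2.\tag{18}
$$
By irreducibility, the only parallel symmetric 2-tensors are multiples of $g$. So a Poincaré inequality holds on the $L^2$-orthogonal complement of $g$. By the min-max principle, the top eigenvalue $\mu_n$ of $\mathcal L_n$ is at most $2\delta_n$. For large $n$, all remaining eigenvalues, counted with multiplicity, are at most $-c<0$.

**Step 2: the identity map is stable.** Let $u:S^2\to M$ minimize energy in a nontrivial homotopy class, and put $\Lambda(h)=\int_{S^2}\sum_ih(u_i,u_i)$. Let $\phi_t$ be the flow of $dx=\sum_\alpha V_\alpha\circ dw^\alpha$ for the embedding $F_n$. By (7) and Itô's formula, $\mathbb E\,\phi_t^*h=e^{t\mathcal L_n}h$.

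If $\psi$ is a diffeomorphism isotopic to the identity, then $\psi\circ\phi_t\circ u$ is homotopic to $u$. Hence
$$
\Lambda\big(e^{t\mathcal L_n}\psi^*g\big)=\mathbb E\,\Phi(\psi\circ\phi_t\circ u)\ge\Lambda(g)>0.\tag{19}
$$
This forces $\mu_n\ge0$, since otherwise the left side would tend to zero as $t\to\infty$.

Let $h_n$ be a top eigentensor with $\|h_n\|=1$. By (18), $\|\nabla h_n\|^2\le4\delta_n$. With a suitable choice of signs, $h_n\to g/\|g\|$ in $L^2$. The tensors $h_n$ are uniformly bounded by Step 1, and hence so are the $\Delta h_n$. Elliptic estimates then make the convergence uniform.

For $h=\psi^*g$ and $t\ge1$, Step 1 gives
$$
\big\|e^{t\mathcal L_n}h-e^{t\mu_n}\langle h,h_n\rangle h_n\big\|_\infty\le Ce^{-ct}\|h\|.
$$
Insert this into (19), let $n\to\infty$, and then let $t\to\infty$. We get $\langle\psi^*g,g\rangle_{L^2}\ge\|g\|^2$, which says that $\psi$ has at least the energy of the identity. The second variation of energy along the flow of $\nabla f$ therefore gives
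$$
\mathcal I(f):=\int\big(|\nabla^2f|^2-\operatorname{Ric}(\nabla f,\nabla f)\big)\ge0\qquad\text{for all smooth }f.
$$

**Step 3: compactness.** The nonnegative form $\mathcal I$ belongs to a fourth-order elliptic operator. Its null space $K$ is finite-dimensional and consists of smooth functions. On the $L^2$-orthogonal complement of $K$ we have $\mathcal I(f)\ge c\|f\|_{H^2}^2$.

Translate $F_n$ to have mean zero, and let $G_n$ be its componentwise projection onto $K$. Then
$$
c\|F_n-G_n\|_{H^2}^2\le\sum_\alpha\mathcal I(F_n^\alpha)=2\int\operatorname{tr}B_n\le C\delta_n.
$$
After a rotation, $G_n$ takes values in $\mathbb R^{\dim K}$. The maps $G_n$ then form a bounded sequence in a fixed finite-dimensional space. A subsequence converges to a smooth map $G$, and $\|F_n-G\|_{H^2}\to0$.

The induced metrics and the tensors $\sum_\alpha(\nabla^2F_n^\alpha)^2$ converge in $L^1$. So $G$ is an isometric immersion with $B_G\le0$. Apply Proposition D.2 to $G$. Irreducibility gives $L\oplus\bar L=TM\otimes\mathbb C$, and Lemma A.3 shows that $M$ is Hermitian symmetric of compact type. ∎

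## Appendix F. Proof of Theorem 5.3

For a smooth map $G:M\to\mathbb R^N$, put
$$
\Theta(G)=\Big(\sum_\alpha dG^\alpha\otimes dG^\alpha,\ \sum_\alpha(\nabla^2G^\alpha)^2\Big),
$$
where Hessians and squares are taken with respect to the fixed metric $g$. Let $\mathcal K$ be the set of all values of $\Theta$, as $G$ and $N$ vary. Scaling and concatenation show that $\mathcal K$ is a convex cone. We use the $C^\infty$ topology on pairs of tensors.

**Step 1: $(0,T)\in\overline{\mathcal K}$ for every positive definite $T$.** As in Nash (1954), a partition of unity gives a finite decomposition $T=\sum_jb_j^2\,d\varphi_j\otimes d\varphi_j$, where the functions are smooth and $d\varphi_j\ne0$ on the support of $b_j$. Put
$$
G_{j,\lambda}=\frac{b_j}{\lambda^2|d\varphi_j|}\,(\cos\lambda\varphi_j,\ \sin\lambda\varphi_j).
$$
The oscillating factors cancel in $\Theta(G_{j,\lambda})$. What remains is a polynomial in $1/\lambda$ with smooth coefficients and constant term $(0,b_j^2\,d\varphi_j\otimes d\varphi_j)$. Sum over $j$ and let $\lambda\to\infty$.

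**Step 2: $\mathcal K$ has an interior point.** Call $G$ *4-free* if its partial derivatives of orders one to four are linearly independent at each point. This is an open condition. It holds for an embedding followed by the map listing all monomials of degree at most four.

For a variation $w$ of a 4-free map $G$, put $c_m=\langle\nabla^mG,w\rangle$. The symmetrizations of $c_1,\dots,c_4$ can be prescribed freely. The pointwise solution $w$ of least norm depends linearly on these data and smoothly on the 4-jet of $G$.

Given symmetric 2-tensors $(h,h')$, prescribe
$$
c_1=0,\qquad c_2=-h/2,\qquad\operatorname{Sym}c_3=0,\qquad\operatorname{Sym}c_4=\chi,
$$
with $\chi$ to be chosen. By the Ricci identities, $\nabla^mG-\operatorname{Sym}\nabla^mG$ is a linear expression in the $\nabla^jG$ with $1\le j\le m-2$, whose coefficients depend only on $g$. So $c_3=0$, and $c_4-\chi$ is a linear function of $h$. The product rule gives
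$$
\langle\nabla_iG,\nabla_jw\rangle=\tfrac12h_{ij},\qquad
\langle\nabla^2_{ik}G,\nabla^2_{jl}w\rangle=-\tfrac12\nabla_j\nabla_lh_{ik}+(c_4)_{ljik}.
$$
Consequently,
$$
D\Theta(G)w=\big(h,\ 2\operatorname{tr}\chi+\mathcal Ph\big),
$$
where $\mathcal P$ is a linear differential operator depending only on $g$. The trace from symmetric 4-tensors to symmetric 2-tensors is onto, because its adjoint, multiplication by $g$, is injective. Using a fixed right inverse, choose $\chi$ with $2\operatorname{tr}\chi=h'-\mathcal Ph$.

We have constructed a right inverse of $D\Theta(G)$ that is a smooth differential operator in $(G,h,h')$. It is therefore smooth and tame, as is $\Theta$. A smooth tame map between tame Fréchet spaces whose derivative has a smooth tame family of right inverses is locally surjective (Hamilton, 1982, Theorem III.1.1.3). Hence $\Theta(G)\in\operatorname{int}\mathcal K$.

**Step 3: the exact solution.** We use the inclusion $\operatorname{int}\mathcal K+\overline{\mathcal K}\subset\operatorname{int}\mathcal K$. Scale an interior point $(g_1,S_1)$ so that $g-g_1$ is positive definite. By Nash (1956), $g-g_1$ is induced by an embedding. Adding its value of $\Theta$ gives an interior point of the form $(g,S_2)$.

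Put $S'=2B'+\operatorname{Ric}$, so that $S'>\mathcal S_F$. For small $\theta>0$, the tensor $T=S'-(1-\theta)\mathcal S_F-\theta S_2$ is positive definite. By Step 1,
$$
\theta(g,S_2)+(0,T)\in\operatorname{int}\mathcal K.\tag{20}
$$
Write this point as $\Theta(G)$. Then $(\sqrt{1-\theta}\,F,G)$ is an embedding with $\Theta=(g,S')$. It is isometric, and its bias tensor is $B'$.

**Step 4: the two consequences.** Statement 1 follows by taking $B'=c\operatorname{Id}$ and applying Proposition 3.2.

For statement 2, choose $F$ and $B'$ with $B_F<B'<0$. Since (20) is an interior point, every metric $g'$ close to $g$ has an embedding $F'$ with $\Theta(F')=(g',S')$. This identity bounds $|dF'|$ and $|\nabla^2F'|$ independently of the ambient dimension. The Hessians of $F'$ with respect to $g$ and $g'$ differ by $O(\|g'-g\|_{C^1})$. Hence the bias tensor of $F'$ is $B'+O(\|g'-g\|_{C^2})$, which is negative definite for $g'$ close to $g$. Applying the first part of the theorem to $(M,g')$ with prescribed tensor zero gives an unbiased isometric embedding. ∎
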